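# Regret in Heavy-Tailed Bandits, Uniformly and up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits whose arms have $(1+\epsilon)$-th moment at most a known constant $B$. Agrawal, Juneja and Koolen showed that a sub-optimal arm needs at most $\log T/\mathrm{KL}_{\inf}+O((\log T)^{2/3})$ pulls in expectation, with an instance-dependent remainder. We remove this remainder. For a known horizon, our algorithm makes at most $(\log T-\log\log\log T+O(1))/\mathrm{KL}_{\inf}$ pulls, and its anytime version adds $\log\log T$ to the numerator. The $O(1)$ term depends only on $\epsilon$ and, logarithmically, on how close the best mean is to $B^{1/(1+\epsilon)}$. It does not depend on the gaps, the shapes of the distributions or the number of arms. Lower bounds valid for all policies show that both uniform guarantees are optimal up to this additive term. The analysis rests on a new maximal inequality for the empirical $\mathrm{KL}_{\inf}$, which also gives an iterated-logarithm threshold for this statistic.

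## 1 Introduction

A player faces $K$ unknown probability distributions, called *arms*. In each round she picks one arm and receives an independent sample from it as her *reward*. Her regret after $T$ rounds is the expected reward lost by not always picking an arm of largest mean. Bounding the regret amounts to bounding the expected number of pulls $\mathbb E N_a(T)$ of each sub-optimal arm $a$.

Lai and Robbins (1985) and Burnetas and Katehakis (1996) proved that consistent policies need asymptotically at least $\log T/D_a$ pulls. Here $D_a$ is the smallest Kullback–Leibler divergence from arm $a$ to an admissible distribution that would make it optimal. For rewards with a known upper bound, negative second-order terms of order $\log\log T$ are available on each fixed instance (Honda and Takemura, 2015; Garivier et al., 2022). Garivier et al. (2019) give a lower bound of that order for a restricted class of policies.

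Much less is known for heavy-tailed rewards, which were studied by Bubeck et al. (2013). For known $B,\epsilon>0$ and $p=1+\epsilon$, consider the class
$$\mathcal L=\{\kappa\in\mathcal P(\mathbb R):\ \mathbb E_\kappa|X|^{p}\le B\}.$$
Agrawal, Juneja and Koolen (2021) gave the first asymptotically optimal algorithm for $\mathcal L$, called $\mathrm{KL}_{\inf}$-UCB. With batch parameter $\tilde\eta\ge0$, their main theorem states
$$\mathbb E N_a(T)\le(1+\tilde\eta)\Big(\frac{\log T}{D_a}+O\big((\log T)^{2/3}\big)\Big),\tag{1}$$
where the remainder involves a non-explicit large-deviation constant of the instance. Later work extends first-order optimality to randomized policies and centered moment conditions (Baudry et al., 2023), studies regret tails (Panda and Agrawal, 2026), and characterizes the classes in which first-order optimality is attainable (Ramdas, 2026). We know of no smaller remainder for $\mathcal L$ than the one in (1).

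We ask for the smallest numerator $F(T)$ such that one policy guarantees $\mathbb E N_a(T)\le F(T)/D_a$ on all instances at once. Provided the best mean stays away from its largest possible value $B^{1/p}$, the answer is
$$F(T)=\begin{cases}\log T-\log\log\log T+O(1)&\text{for a known horizon,}\\ \log T+\log\log T-\log\log\log T+O(1)&\text{for anytime policies.}\end{cases}$$
In the anytime case the lower bound holds along infinitely many $T$. Our upper bounds also cover best means close to $B^{1/p}$, at a logarithmic cost that we show is necessary. If only fixed instances matter, a variant of the algorithm replaces the remainder in (1) by $-k\log\log T/D_a+O(1)$, for any prescribed $k$.

The algorithm allows the best arm to be underestimated more often when the underestimate is small, because a small error can only favour arms with small gaps. This principle underlies the $\log(T/n)$ thresholds of Lai (1987) and Audibert and Bubeck (2009). We implement it by combining discounted copies of the index of Agrawal et al. (2021) at several confidence levels.

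**Roadmap:** Section 2 fixes notation and states the lower bound. Section 3 presents the algorithm, its guarantees (Section 3.1), the concentration inequality (Section 3.2), the regret analysis (Section 3.3) and the computational cost (Section 3.4). Section 4 concludes. The remaining proofs are in the appendices.

## 2 Background and the lower bound

Dividing all rewards by $B^{1/p}$ changes no divergence, so **we take $B=1$ from now on**. Write $m(\kappa)\in[-1,1]$ for the mean of $\kappa\in\mathcal L$, and let
$$\mathrm{KL}_{\inf}(\nu,x)=\inf\{\mathrm{KL}(\nu,\kappa):\ \kappa\in\mathcal L,\ m(\kappa)\ge x\}.$$
For $\mu\in\mathcal L^K$ with best mean $m^*$, put
$$\Delta_a=m^*-m(\mu_a),\quad D_a=\mathrm{KL}_{\inf}(\mu_a,m^*),\quad s=1-m^*,\quad \Lambda=\log\frac2s,\quad r=\max\Big\{2,\,1+\frac1\epsilon\Big\}.$$
We assume $m^*<1$. This excludes only the case in which the best arm is the point mass $\delta_1$, where $D_a=\infty$. Each arm has its own i.i.d. sequence of rewards $X_{a,1},X_{a,2},\dots$, independent of the other arms. The empirical distribution of the first $n$ of them is $\hat\mu_{a,n}$.

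We use the dual formula of Agrawal, Juneja and Glynn (2020, Theorem 12); see also Agrawal et al. (2021, Appendix A). For $|x|<1$ let
$$f_{\lambda,x}(y)=1-\lambda_1(y-x)-\lambda_2(1-|y|^p),\qquad \mathcal R(x)=\{\lambda\in[0,\infty)^2:\ f_{\lambda,x}\ge0\text{ on }\mathbb R\}.$$
Then $\mathcal R(x)$ is compact and convex, and every $\nu$ with finite $p$-th moment satisfies
$$\mathrm{KL}_{\inf}(\nu,x)=\max_{\lambda\in\mathcal R(x)}\mathbb E_\nu\log f_{\lambda,x}(X).\tag{2}$$

For a policy $\pi$, define
$$\mathcal M_T(\pi)=\sup\big\{D_a\,\mathbb E_\mu N_a(T):\ \mu\in\mathcal L^K,\ m^*\le\tfrac12,\ \Delta_a>0\big\}.$$

**Theorem 1.** *Let $K\ge2$. There is $c=c(K,\epsilon)$ such that the following hold for all $T\ge c$ and every policy $\pi$, which may be randomized and may depend on $T$.*

*(i) $\mathcal M_T(\pi)\ge\log T-\log\log\log T-c$.*

*(ii) For some integer $t\in[\sqrt T,T]$, $\ \mathcal M_t(\pi)\ge\log t+\log\log t-\log\log\log t-c$.*

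An anytime policy therefore satisfies the inequality in (ii) for infinitely many $t$. The proof is in Appendix D.

## 3 The algorithm

The index of Agrawal et al. (2021) at threshold $b$ is
$$u_{a,n}(b)=\sup\{m(\kappa):\ \kappa\in\mathcal L,\ n\,\mathrm{KL}(\hat\mu_{a,n},\kappa)\le b\},\qquad\sup\emptyset=-\infty .$$
Fix $A\ge1$. Let $\varphi(z)=z(3+|\log z|)^3$ and $\varphi(0)=0$; this function is nondecreasing. For $H\ge64$, write $\ell=\log H$ and define
$$g_H(n,\gamma)=\log A+\log\Big(\ell^5+\frac{H}{\log\ell}\,\varphi(\ell\gamma)\log^2\big(e+\tfrac n\ell\big)\Big).\tag{3}$$
With $\Gamma_H=\{0\}\cup\{2^{-i}:1\le i\le\log_2H\}$, our index is
$$U^H_{a,n}=\max_{\gamma\in\Gamma_H}\frac{u_{a,n}(g_H(n,\gamma))-\gamma}{1-\gamma}.\tag{4}$$
A larger $\gamma$ uses a higher confidence level and receives a larger discount.

> **Algorithm 1 (Discounted $\mathrm{KL}_{\inf}$-UCB).**
> **Input:** $K$, $\epsilon$, $A$, a batch parameter $\tilde\eta\ge0$, and a schedule $H(t)$.
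> Pull each arm once. Then repeat, with $t$ the number of the next round and $N_a$ the current counts:
> 1. Select an arm $a$ maximizing $U^{H(t)}_{a,N_a}$, breaking ties arbitrarily.
> 2. Pull it $\max\{1,\lceil\tilde\eta N_a\rceil\}$ times.

The batching rule is that of Agrawal et al. (2021). The *known-horizon schedule* is $H(t)=T$. The *anytime schedule* is $H(t)=j2^j$, where $j=\max\{4,\lceil\log_2t\rceil\}$.

### 3.1 Main results

**Theorem 2.** *There are universal constants $A_0$ and $C$ with the following property. Let $A\ge A_0r^2$, $\tilde\eta\ge0$, $T\ge64$ and $\mu\in\mathcal L^K$, and let $a$ be sub-optimal. With the known-horizon schedule,*
$$\mathbb E N_a(T)\le(1+\tilde\eta)\,\frac{\log T-\log\log\log T+3\Lambda+\log A+C\log r}{D_a}.$$
*With the anytime schedule, the same bound holds with $\log\log T$ added to the numerator.*

If $m^*\le1/2$, then $\Lambda\le\log4$. Taking $A=A_0r^2$ and $\tilde\eta=0$, we therefore match both parts of Theorem 1.

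**Corollary 3.** *For fixed $K\ge2$ and $\epsilon>0$,*
$$\inf_\pi\mathcal M_T(\pi)=\log T-\log\log\log T+O(1).$$
*Moreover, the infimum over anytime policies of*
$$\limsup_{T\to\infty}\big(\mathcal M_T(\pi)-\log T-\log\log T+\log\log\log T\big)$$
*is a finite real number.*

In particular, once a known horizon exceeds a constant depending only on $\epsilon$, the asymptotic expression $\log T/D_a$ is itself an upper bound on $\mathbb EN_a(T)$, simultaneously for all instances with $m^*\le1/2$. Appendix D.3 shows that the term $3\Lambda$ in Theorem 2 cannot be replaced by $o(\Lambda)$.

The next result shows why uniformity is needed to single out a second-order term. On fixed instances, the coefficient of $\log\log T$ can be made as negative as desired.

**Theorem 4.** *Fix $k\ge0$ and any $A\ge1$. Replace $\varphi(\ell\gamma)$ in (3) by $\gamma^{k+1}\varphi(\ell\gamma)$, and use the anytime schedule. For every fixed $\mu\in\mathcal L^K$ and sub-optimal $a$, as $T\to\infty$,*
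$$\mathbb E N_a(T)\le(1+\tilde\eta)\Big(\frac{\log T-k\log\log T}{D_a}+O(1)\Big).$$

### 3.2 A question of Agrawal et al. (2021)

Let $\kappa\in\mathcal L$ have $|m(\kappa)|<1$. Let $\hat\kappa_n$ be the empirical distribution of $n$ samples from $\kappa$, and put $Z_n=n\,\mathrm{KL}_{\inf}(\hat\kappa_n,m(\kappa))$. Agrawal et al. (2021) prove that $Z_n$ ever reaches $x+1+2\log(1+n)$ with probability at most $e^{-x}$. They ask whether $\log n$ can be reduced to $\log\log n$. By (2), the following proposition applies to $Z_n$ with $d=2$.

**Proposition 5.** *Let $\Theta\subset\mathbb R^d$ be compact and convex. Let $f_\theta:\mathbb R\to[0,\infty)$ be measurable functions, affine in $\theta\in\Theta$, with $\mathbb E_\kappa f_\theta\le1$. For i.i.d. $X_i\sim\kappa$, put $Z_n=\max_\theta\sum_{i\le n}\log f_\theta(X_i)$. Then for all real $b,N\ge1$,*
$$\mathbb P\Big(\max_{1\le n\le N}Z_n\ge b\Big)\le C_d\,b^{d/2}e^{-b}\log(e+N/b),$$
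*where $C_d$ depends only on $d$.*

The proof is in Appendix C. Summing over the blocks $2^i\le\log(e+n)<2^{i+1}$ answers the question: with a universal constant $C$,
$$\mathbb P\big(\exists n:\ Z_n\ge x+2\log\log(e+n)\big)\le Cxe^{-x}\qquad(x\ge1).$$

Boundary-crossing estimates of this type are classical for exponential families (Lai, 1988). Proposition 5 needs no regularity, and its constant is distribution-free. For one-parameter betting at a fixed sample size, Ming et al. (2026) obtain the bound $e^{-b}$. Ram and Ramdas (2026) prove an asymptotic law of the iterated logarithm for $\mathrm{KL}_{\inf}$.

### 3.3 Regret analysis

Here and in Appendices A and B, $C$ denotes universal constants that may change from line to line. Let arm 1 be optimal. Fix a sub-optimal arm $a$, and write $D=D_a$ and $\Delta=\Delta_a$. Let $\lambda$ attain the maximum in (2) for $(\mu_a,m^*)$, and set
$$f=f_{\lambda,m^*},\qquad \xi_i=\log f(X_{a,i}),\qquad S_n=\xi_1+\dots+\xi_n,$$
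$$\beta=\lambda_1s,\qquad\rho=\frac D\beta,\qquad R=\frac{\lambda_1\Delta}{D},\qquad V=2+\Lambda+\log_+\frac1D .$$

We need four lemmas, proved in Appendices A and B. The first reduces the index of arm $a$ to the random walk $S_n$.

**Lemma 6.** *The following hold.*

*(i) $(\Delta/2)^r\le D\le\Lambda$ and $0<\beta\le1$.*

*(ii) $\mathbb E\xi_1=D$, $\ \mathbb Ee^{-\xi_1}\le1$ and $\mathbb Ee^{\xi_1}\le1+RD$.*

*(iii) $\rho R=\Delta/s$, $\ R\ge1$, $\ 1+\log R\le V$, $\ \rho\ge D$ and $|\log\rho|\le V$.*

*(iv) If $U^H_{a,n}\ge x$ for a real $x\le m^*$, then for some $\gamma\in\Gamma_H$,*
$$S_n\le n\lambda_1(m^*-x)+g_H(n,\gamma)-n\beta\gamma .$$

The second bounds the last time this walk is low. For $b>0$ define
$$\sigma(b)=\sup\{n\ge0:\ S_n\le b\ \text{ or }\ 2VDn\le b\},\qquad\sigma'(b)=\sup\{n\ge0:\ S_n\le b+nD/2\}.$$

**Lemma 7.** *We have $D\,\mathbb E\sigma(b)\le b+\log R+4\log V+136$ and $D\,\mathbb E\sigma'(b)\le4b+64V$.*

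The term $\log R$ is the overshoot caused by heavy tails. It is unbounded over $\mathcal L$, but it will be offset by the term $\log\rho$ in the next lemma.

**Lemma 8.** *The threshold $g_H(n,\gamma)$ is nondecreasing in $H$, and is at most $\log A+C\ell$ when $n\le H$ and $\gamma\le1$. Suppose that $HD\ge1$. For a universal $C_1$, the number*
$$b_H=\log\frac{AH\rho}{\log\ell}+C_1\log V$$
*is at least $1$, and $g_H(n,\gamma)-n\beta\gamma\le b_H$ for all $\gamma\in[0,1]$ and $n>b_H/(2VD)$.*

The last lemma controls the optimal arm. Let $Y_H=\min_{1\le n\le H}U^H_{1,n}$ and $\alpha=\log(eA)/A$.

**Lemma 9.** *For all $H\ge64$ and $\gamma\in\{1/2,1/4,\dots\}$,*
$$\mathbb P(Y_H<m^*)\le C\alpha\frac{\log\ell}{\ell^4},\qquad \mathbb P(Y_H<m^*-2s\gamma)\le\frac{C\alpha\log(e/\gamma)}{H\gamma\,(3+|\log(\ell\gamma)|)^2}.$$

#### 3.3.1 Proof of Theorem 2

Group the rounds up to $T$ into epochs on which $H(t)$ is constant. Epoch $j$ uses the value $H_j$ and ends by round $T_j\le H_j$. For a known horizon there is one epoch, with $T_j=H_j=T$. For the anytime schedule, $T_j=2^j$ and $H_j=j2^j$, with $j\ge4$. Write $\ell_j=\log H_j$, $H=H(T)$ and $\ell=\log H$.

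Let $n^\circ$ be the count of arm $a$ just before the last time, up to round $T$, that it is selected by its index. Set $n^\circ=0$ if this never happens. Then
$$N_a(T)\le(1+\tilde\eta)n^\circ+1.\tag{5}$$
We will show that
$$D\,\mathbb En^\circ\le\log\frac{AH}{\log\ell}+2\Lambda+C\log r.\tag{6}$$
If $HD<1$, this is immediate from $n^\circ\le H$. So assume $HD\ge1$.

Let $\gamma_1$ be the largest power of two not exceeding $\min\{1/2,\rho/4\}$, and put $x_1=m^*-2s\gamma_1$. Then
$$\lambda_1(m^*-x_1)=2\beta\gamma_1\le\frac D2,\qquad \frac D{\gamma_1}\log\frac e{\gamma_1}\le CV.\tag{7}$$
For the second bound, use $\gamma_1=1/2$ and $D\le\Lambda$ if $\rho\ge2$, and use $\gamma_1>\rho/8\ge D/8$ otherwise.

Suppose the last selection of arm $a$ occurs in epoch $j$. Then $n^\circ\le T_j$ and $U^{H_j}_{a,n^\circ}\ge Y_{H_j}$. If $Y_{H_j}\ge m^*$, Lemmas 6(iv) and 8 give $n^\circ\le\sigma(b_H)$. If $Y_{H_j}\ge x_1$, the same lemmas and (7) give $n^\circ\le\sigma'(\log A+C\ell_j)$. Hence
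$$n^\circ\le\sigma(b_H)+\sum_j\sigma'(\log A+C\ell_j)\mathbf 1\{Y_{H_j}<m^*\}+\sum_jT_j\mathbf 1\{Y_{H_j}<x_1\}.\tag{8}$$

**The sub-optimal arm.** By Lemma 7 and the identity $\rho R=\Delta/s$,
$$D\,\mathbb E\sigma(b_H)\le\log\frac{AH}{\log\ell}+\Lambda-\log\frac2\Delta+C\log V.$$

**Small underestimates of the optimal arm.** The variables $\sigma'$ and $Y_{H_j}$ depend on different arms, so they are independent. By Lemmas 7 and 9, $D$ times the expectation of the first sum in (8) is at most
$$C\alpha\sum_j\frac{\log\ell_j}{\ell_j^4}(\log A+\ell_j+V)\le C\alpha\log(eA)\,V.$$
In the anytime case we used $j/2\le\ell_j\le2j$.

**Large underestimates of the optimal arm.** By Lemma 9 and (7), $D$ times the expectation of the second sum is at most
$$C\alpha V\sum_j\frac{T_j/H_j}{(3+|\log(\ell_j\gamma_1)|)^2}\le C\alpha V.$$
The last step is clear for a single epoch. In the anytime case $T_j/H_j=1/j$. The epochs with $2^i\le j<2^{i+1}$ then contribute at most $(1+|\log(2^i\gamma_1)|)^{-2}$, and these terms have a sum bounded independently of $\gamma_1$.

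**Combining the bounds.** Since $\alpha\log(eA)\le C/\sqrt A$, there is a universal $C_2\ge1$ such that
$$D\,\mathbb En^\circ\le\log\frac{AH}{\log\ell}+\Lambda-\log\frac2\Delta+C_2\log V+\frac{C_2V}{\sqrt A}.$$
Take $A_0=4C_2^2$, so that the last term is at most $V/(2r)$. Also $C_2\log V\le V/(2r)+C_2\log(2C_2r)$. Finally, Lemma 6(i) gives
$$V/r\le1+\Lambda/2+\log(2/\Delta).$$
The terms $\log(2/\Delta)$ cancel, which proves (6).

Now combine (5), (6) and $D\le\Lambda$. Note that $\log(H/\log\ell)=\log H-\log\log\log H$. We have $H=T$ for a known horizon and $T\le H\le CT\log T$ for the anytime schedule. Both claims follow. ∎

### 3.4 Computational cost

One evaluation of (4) requires $O(\log H)$ evaluations of $u_{a,n}$. Each is a two-dimensional convex program, to which Agrawal et al. (2021) assign a cost linear in $n$.

For a known horizon, the index of an arm changes only when that arm is pulled. With $\tilde\eta=1/\log T$, the sample sizes at which arm $a$ is evaluated sum to $O(N_a(T)\log T)$. In this cost model the total cost is therefore $O(T\log^2T)$. The factor $1+\tilde\eta$ affects only the constant terms in Theorem 2, so the optimal numerator is attained in nearly linear time.

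## 4 Conclusion

For moment-bounded rewards, we determined up to an additive constant the best finite-time form of the Burnetas–Katehakis bound that holds uniformly over instances, with and without knowledge of the horizon. Two questions remain.

- We have not evaluated the universal constants $A_0$ and $C$, and those produced by our covering argument are large. Practical tuning would need a sharper version of Proposition 5.
- Proposition 5 holds in every dimension, so it applies to dual problems with several linear moment constraints. Centered moment constraints are not linear, and their optimal uniform numerator is open.

## Appendix A. Properties of $\mathrm{KL}_{\inf}$: proof of Lemma 6

Let $\kappa\in\mathcal L$ have $m(\kappa)\ge m^*$. Let $q_1,q_2$ be the densities of $\mu_a,\kappa$ with respect to their sum. Put $p'=r/(r-1)=\min\{2,p\}$; both distributions have $p'$-th moment at most 1. By Hölder's inequality,
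$$\Delta\le\int|y|\,|q_1-q_2|\le2^{1/p'}\Big(\int\frac{|q_1-q_2|^r}{(q_1+q_2)^{r-1}}\Big)^{1/r}\le2\Big(\int(\sqrt{q_1}-\sqrt{q_2})^2\Big)^{1/r}\le2\,\mathrm{KL}(\mu_a,\kappa)^{1/r}.$$
Thus $D\ge(\Delta/2)^r>0$.

The inequality $f(1)\ge0$ says that $\beta\le1$. By (2), $\mathbb E\xi_1=D$. Since $\mu_a\in\mathcal L$, we have $\mathbb E_{\mu_a}f\le1+\lambda_1\Delta=1+RD$. Jensen's inequality now gives
$$D\le\log(1+\lambda_1\Delta)\le\log(1+\Delta/s)\le\Lambda,$$
where we used $s+\Delta\le2$. In particular $\lambda_1>0$ and $R\ge1$. The rest of (iii) follows from $\rho R=\Delta/s\le2/s$ and $\rho\ge D$.

For $0<t<1$, the point $(1-t)\lambda$ is feasible in (2). Optimality of $\lambda$ gives $\mathbb E_{\mu_a}\log(1-t+t/f)\le0$. Divide by $t$ and let $t\downarrow0$. Monotone convergence yields $\mathbb E_{\mu_a}[1/f]\le1$, which completes (ii).

For (iv), the Donsker–Varadhan inequality shows that every $\kappa\in\mathcal L$ satisfies
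$$n\,\mathrm{KL}(\hat\mu_{a,n},\kappa)\ge S_n-n\log\mathbb E_\kappa f\ge S_n+n\lambda_1(m(\kappa)-m^*).$$
Hence $u_{a,n}(b)\le m^*+(b-S_n)/(n\lambda_1)$. If $U^H_{a,n}\ge x$, then some $\gamma\in\Gamma_H$ satisfies
$$u_{a,n}(g_H(n,\gamma))\ge x+\gamma(1-x)\ge x+\gamma s.$$
Comparing the two bounds proves (iv). ∎

## Appendix B. Results used in the regret analysis

### B.1 Proof of Lemma 7

**Moments.** Write $\xi=\xi_1$ and $\psi(y)=e^{-y}-1+y\ge0$. Lemma 6(ii) gives $\mathbb E\psi(\xi)\le D$ and $\mathbb E\psi(-\xi)\le RD$.

Let $M=\log R+2\log V+3$. Then $M\le3V$, and
$$\psi(-M)=e^3RV^2-1-M\ge RM^2.$$
For $y\ge0$ we have $y^2\le(2+y)\psi(y)$, and $y^2/\psi(-y)$ is decreasing. Splitting at $\xi=M$ therefore gives
$$\mathbb E\xi_+^2\le(M+2)\,\mathbb E\psi(\xi)+\mathbb E\psi(-\xi)/R\le(M+3)D.\tag{9}$$
For $y<0$ we have $y^2\le2\psi(y)$. Hence $\mathbb E\xi^2\le(M+5)D\le8VD$.

**Lower deviations.** Let $\theta=1/(16V)$. We have $\psi(\theta y)\le\theta^2y^2/2$ for $y\ge0$, and $\psi(\theta y)\le\theta^2\psi(y)$ for $y<0$. Thus
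$$\mathbb Ee^{-\theta\xi}\le1-\theta D+4V\theta^2D\le e^{-3\theta D/4}.$$
Ville's inequality for the supermartingale $e^{-\theta(S_i-3iD/4)}$ gives, for $b\ge0$,
$$\mathbb P(\exists i\ge n:\ S_i\le b+iD/2)\le e^{\theta b-n\theta D/4}.\tag{10}$$
Summing the minimum of this bound and 1 over $n\ge1$ gives $D\,\mathbb E\sigma'(b)\le4b+64V$.

**First passage.** Put $n_0=\lfloor b/(2VD)\rfloor$, $b'=b+2\log V$ and $\tau=\min\{n\ge n_0:S_n>b'\}$. We have $n_0D\le b/2$ and $(y-b/2)_+\le y^2/(2b)$. Therefore
$$\mathbb E(S_{n_0}-b')_+\le\frac{\operatorname{Var}S_{n_0}}{2b}\le2.$$
By Lorden (1970, Theorem 1), the expected overshoot of a random walk with positive drift over any nonnegative level is at most $\mathbb E\xi_+^2/\mathbb E\xi$. Apply this from time $n_0$ on the event $S_{n_0}\le b'$. Wald's identity and (9) give
$$D\,\mathbb E\tau=\mathbb ES_\tau\le b'+(M+3)+2.$$

**Returns.** For $n\ge1$, the event $\sigma(b)\ge\tau+n$ requires $S_{\tau+i}-S_\tau\le-2\log V$ for some $i\ge n$. Use the strong Markov property, Ville's inequality for $e^{-S_i}$, and (10) with $b=0$. The probability of this event is at most
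$$\min\{V^{-2},e^{-n\theta D/4}\}\le V^{-1}e^{-n\theta D/8}.$$
Hence $D\,\mathbb E(\sigma(b)-\tau)_+\le128$. Adding the bound on $D\,\mathbb E\tau$ completes the proof. ∎

### B.2 Proof of Lemma 8

The second summand inside the logarithm in (3) is the product of $H/(\ell^2\log\ell)$, $\varphi(\ell\gamma)$ and $(\ell\log(e+n/\ell))^2$. Each factor is nondecreasing in $\ell\ge4$. This proves monotonicity. The bound $\log A+C\ell$ is immediate from (3).

Suppose $HD\ge1$. Then $\ell\le V(1+\log(HD))$, so $\ell^6\le CV^6HD$. Since $D\le\rho$,
$$\ell^5\le CV^6H\rho/\log\ell.\tag{11}$$
As $V\ge2$, it follows that $b_H\ge1$ when $C_1$ is large. Also $b_H\ge\ell/2-V$, and so $\ell\le2(b_H+V)\le4b_HV$.

Put $w=nD/\ell$ and $y=n\beta\gamma$, so that $\ell\gamma=y\rho/w$. If $n>b_H/(2VD)$, then $w\ge1/(8V^2)$. Using $|\log\rho|\le V$ and $\log_+(1/D)\le V$, we get
$$\varphi(\ell\gamma)e^{-y/2}\le C\frac\rho wV^3(1+|\log w|)^3,\qquad\log(e+n/\ell)\le CV(1+|\log w|).$$
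Moreover $(1+|\log w|)^5/w\le C\max\{1,w^{-2}\}$. Consequently,
$$\varphi(\ell\gamma)\log^2(e+n/\ell)\,e^{-y/2}\le C\rho V^9\qquad\text{whenever }w\ge1/(8V^2).\tag{12}$$
By (11) and (12), $e^{g_H(n,\gamma)-y}\le CAH\rho V^9/\log\ell$. This is at most $e^{b_H}$ when $C_1$ is large. ∎

### B.3 Proof of Lemma 9

Let $Z_n=n\,\mathrm{KL}_{\inf}(\hat\mu_{1,n},m^*)$. Since there is a sub-optimal arm, $|m^*|<1$, so Proposition 5 applies with $d=2$. If $\gamma\in\Gamma_H$ and $Z_n<g_H(n,\gamma)$, then $u_{1,n}(g_H(n,\gamma))\ge m^*$. In that case
$$U^H_{1,n}\ge m^*-\frac{s\gamma}{1-\gamma}\ge m^*-2s\gamma.$$
Taking $\gamma=0$, $b=\log(A\ell^5)$ and $N=H$ proves the first claim.

For the second claim, note that $\log\ell\le\log(e/\gamma)(3+|\log(\ell\gamma)|)$. It therefore suffices to prove
$$\mathbb P(Y_H<m^*-2s\gamma)\le C\alpha\frac{\ell\log\ell}{H\varphi(\ell\gamma)}.\tag{13}$$
If $\gamma<1/H$, then $H\varphi(\ell\gamma)\le C\ell^4$, and (13) follows from the first claim.

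Otherwise $\gamma\in\Gamma_H$, and $G:=AH\varphi(\ell\gamma)/\log\ell\ge e$. Consider the block $2^i\le\log(e+n/\ell)<2^{i+1}$, for $i\ge0$. On it,
$$g_H(n,\gamma)\ge b_i:=\log(4^iG),\qquad n\le N_i:=\ell\exp(2^{i+1}).$$
We have $b_i\le C(i+1)\ell\log(eA)$, and $b\mapsto b\log(e+N_i/b)$ is increasing. Proposition 5 thus bounds the probability of a crossing in this block by
$$C(i+1)\,\ell\log(eA)\,2^{-i}/G.$$
Summing over $i$ gives (13). ∎

### B.4 Proof of Theorem 4

In this proof, constants may depend on $\mu$, $\epsilon$, $k$ and $A$. The modified threshold is still nondecreasing in $H$, is no larger than (3), and is unchanged at $\gamma=0$.

At the fixed value $\gamma=\gamma_1$, the proof of (13) applies in all but finitely many epochs, with $G$ multiplied by $\gamma_1^{k+1}$. The two sums in (8) therefore still have expectation $O(1)$.

Let $b=\ell-(k+1)\log\ell+c$, for a large constant $c$. For large $H$ we have $b\ge\ell/2$, so $n>b/(2VD)$ implies $w\ge1/(4V)$, in the notation of Appendix B.2. Since $\gamma=y\rho/(w\ell)$, we then have $\gamma^{k+1}e^{-y/2}=O(\ell^{-k-1})$. By (12), the modified threshold satisfies
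$$e^{g_H(n,\gamma)-y}\le A\ell^5+O(H\ell^{-k-1})\le e^b.$$
Thus (8) holds with $b$ in place of $b_H$. For the anytime schedule, $b=\log T-k\log\log T+O(1)$. Lemma 7 and (5) finish the proof. ∎

## Appendix C. Towards proving Proposition 5

We control likelihood ratios through Hellinger covers, a classical method (see Wong and Shen, 1995). Constants in this appendix depend only on $d$.

Replacing $f_\theta$ by $f_\theta+1-\mathbb E_\kappa f_\theta$ keeps the family affine and can only increase $Z_n$. So assume $\mathbb E_\kappa f_\theta=1$. Write $\|\cdot\|$ for the $L^2(\kappa)$ norm, and let
$$\mathrm{hel}(\theta,\theta')=\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|.$$
The squared Hellinger distance is jointly convex in the densities. Hence closed Hellinger balls meet $\Theta$ in compact convex sets.

**Normal form.** Let $S\subset\Theta$ be compact and convex, of dimension $k\le d$ and Hellinger diameter at most $\varrho$, where $\varrho>0$. By John's theorem, we may choose affine coordinates in which $\mathbb B\subset S\subset d\,\mathbb B$, with $\mathbb B$ the unit ball of $\mathbb R^k$. Nonnegativity on $\mathbb B$ lets us write
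$$f_\theta=f_0\,(1+\langle v,\theta\rangle),\qquad|v(x)|\le1,$$
where we set $v=0$ on $\{f_0=0\}$. Let $\mathbb E_0$ denote expectation under $f_0\,d\kappa$. For each coordinate $i$,
$$\varrho^2\ge\mathbb E_0(\sqrt{1+v_i}-1)^2\ge\mathbb E_0v_i^2/6.$$
Since every $f_\theta$ integrates to 1, we conclude that
$$\mathbb E_0v=0,\qquad\mathbb E_0|v|^2\le6d\varrho^2.\tag{14}$$

### C.1 A packing bound

Dai and Prymak (2022) prove a packing bound of the following order for the closely related Dubiner metric. Compton et al. (2026) bound the local Hellinger entropy of finite mixtures. We give a direct proof of the version we need.

**Lemma 10.** *Let $S$ be as above and $0<\zeta<1$. A subset of $S$ whose pairwise Hellinger distances exceed $4\zeta\varrho$ has at most $C\zeta^{-d}$ points.*

*Proof.* Assume $k\ge1$ and use the normal form. Multiply every point by $1-\zeta^2$. By convexity, each point moves by at most $\zeta\varrho$ in Hellinger distance. The new points $\theta_i$ therefore have pairwise distances greater than $2\zeta\varrho$.

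Let $|\cdot|_S$ be the gauge of $S$, which is 1-Lipschitz. Assign to each point the largest $w\in\{1/2,1/4,\dots\}$ with $|\theta_i|_S\le1-w$. Then
$$|\theta_i|_S\ge1-2w,\qquad w\ge\zeta^2/2,\qquad 1+\langle v,\theta_i\rangle\in[w,1+d].$$
We bound the number $M_w$ of points assigned to a given $w$.

Write $\bar y$ for the projection of $y\in\mathbb R$ onto $[w,1+d]$. Define a convex function $\phi$ by $\phi(1)=0$ and $\phi'(y)=\log\bar y$. On $\mathbb R^k$, set
$$\Phi(\theta)=|\theta|^2+\varrho^{-2}\,\mathbb E_0\phi(1+\langle v,\theta\rangle).$$
This function is $C^1$ and strictly convex. Since $|\phi'(y)|\le2\log(e/w)|y-1|$, (14) gives
$$|\nabla\Phi|\le C\log(e/w)\quad\text{on }(d+1)\mathbb B.\tag{15}$$
Let
$$\Psi_i(\theta)=\Phi(\theta)-\Phi(\theta_i)-\langle\nabla\Phi(\theta_i),\theta-\theta_i\rangle,\qquad E_i=\{\Psi_i\le\zeta^2\}.$$
Each $E_i$ is a convex body contained in $\theta_i+\zeta\mathbb B$.

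*The sets $E_i$ are disjoint.* For $y'\in[w,1+d]$ and $y\in\mathbb R$,
$$\phi(y)-\phi(y')-\phi'(y')(y-y')\ge\bar y\log(\bar y/y')-\bar y+y'\ge(\sqrt{\bar y}-\sqrt{y'})^2.$$
Suppose $\theta\in E_i\cap E_j$, and put $y=1+\langle v,\theta\rangle$. In $L^2(f_0\,d\kappa)$, the function $\sqrt{\bar y}$ is then within $\zeta\varrho$ of both $\sqrt{1+\langle v,\theta_i\rangle}$ and $\sqrt{1+\langle v,\theta_j\rangle}$. Thus $\mathrm{hel}(\theta_i,\theta_j)\le2\zeta\varrho$, and so $i=j$.

The images $\nabla\Phi(E_i)$ are also disjoint, because $\nabla\Phi$ is injective. The sets $E_i$ lie in the shell $1-2w-\zeta\le|\theta|_S\le1+\zeta$. Together with (15), this yields
$$\sum_i\operatorname{vol}E_i\le C(w+\zeta)\le C\sqrt w,\qquad\sum_i\operatorname{vol}\nabla\Phi(E_i)\le C\log^k(e/w).\tag{16}$$

*Each product of volumes is large.* This step is Alexandrov's classical argument. By John's theorem, there is a centered ellipsoid $J$ such that $E_i$ contains a translate of $J$ and $E_i-\theta_i\subset2kJ$. Let $J^\circ$ be its polar, and take $z\in\frac{\zeta^2}{4k}J^\circ$. The function $\Psi_i(\theta)-\langle z,\theta-\theta_i\rangle$ vanishes at $\theta_i$ and is positive on $\partial E_i$. It therefore has an interior minimum, at which $\nabla\Phi=\nabla\Phi(\theta_i)+z$. Since $\operatorname{vol}J\cdot\operatorname{vol}J^\circ=(\operatorname{vol}\mathbb B)^2$, we obtain
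$$\operatorname{vol}E_i\cdot\operatorname{vol}\nabla\Phi(E_i)\ge\zeta^{2k}/C.$$

By Cauchy–Schwarz and (16), $M_w\le C\zeta^{-k}w^{1/4}\log^{k/2}(e/w)$. Summing over dyadic $w$ proves the lemma. ∎

### C.2 Proof of Proposition 5

Fix a real $N\ge1$. Let $\mathcal G\subset\Theta$ be a maximal set whose pairwise Hellinger distances exceed $N^{-1/2}$. For $\vartheta\in\Theta$, put $t_\vartheta=\sqrt N\,\|\sqrt{f_\vartheta}-1\|\le\sqrt{2N}$. Apply Lemma 10 to $\{\vartheta:t_\vartheta\le t\}$, with $\varrho=2t/\sqrt N$ and $\zeta=1/(8t)$. This gives
$$\#\{\vartheta\in\mathcal G:t_\vartheta\le t\}\le Ct^d\quad(t\ge1),\qquad\#\mathcal G\le CN^{d/2}.\tag{17}$$

The closed balls of radius $N^{-1/2}$ around the points of $\mathcal G$ cover $\Theta$. Put the ball $S$ around $\vartheta$ in normal form, with $\varrho=2N^{-1/2}$. Since $1+y\le e^y$ and $S\subset[-d,d]^k$,
$$\sup_{\theta\in S}\prod_{i\le n}f_\theta(X_i)\le\max_{z\in\{-d,d\}^k}\prod_{i\le n}F_z(X_i),\qquad F_z=f_0e^{\langle z,v\rangle}.$$
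If $k=0$, there is a single function, $F=f_0$.

Fix one such function $F$. Its exponent is bounded, so (14) gives
$$\mathbb E_\kappa F\le1+C/N,\qquad\|\sqrt F-\sqrt{f_0}\|^2\le C/N.$$
By the triangle inequality, $N\|\sqrt F-1\|^2\ge t_\vartheta^2/2-C$. The identity $2\mathbb E_\kappa\sqrt F=1+\mathbb E_\kappa F-\|\sqrt F-1\|^2$ then yields
$$\mathbb E_\kappa\sqrt F\le\exp\big((C-t_\vartheta^2/4)/N\big).$$
Apply Ville's inequality to the normalized products of $F$ and of $\sqrt F$. We get
$$\mathbb P\Big(\exists n\le N:\prod_{i\le n}F(X_i)\ge e^b\Big)\le Ce^{-b},\qquad\mathbb P\Big(\exists n\in[\tfrac N2,N]:\prod_{i\le n}F(X_i)\ge1\Big)\le Ce^{-t_\vartheta^2/8}.\tag{18}$$

Taking $N=b$, the first bound and (17) give $\mathbb P(\max_{n\le b}Z_n\ge b)\le Cb^{d/2}e^{-b}$.

For general $N$, use the first bound in (18) when $t_\vartheta^2\le16b$, and the second otherwise. By (17),
$$\mathbb P\big(\exists n\in[\tfrac N2,N]:Z_n\ge b\big)\le Cb^{d/2}e^{-b}+Ce^{-b}\sum_{\vartheta\in\mathcal G}e^{-t_\vartheta^2/16}\le Cb^{d/2}e^{-b}.$$
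Finally, $[1,N]$ is covered by $[1,b]$ and $O(\log(e+N/b))$ intervals of the form $[2^{j-1}b,2^jb]$. A union bound completes the proof. ∎

## Appendix D. Proving Theorem 1

Constants here may depend on $K$ and $\epsilon$, and $T$ is large. Put $L=\log T$ and $h=1/L$. We use two standard facts (see Garivier et al., 2019).

- If two instances differ only in one arm, the divergence between the laws of the histories equals the expected number of pulls of that arm times the divergence between its two distributions.
- For any laws $P,Q$ and any event $E$, $\ \mathrm{KL}(P,Q)\ge P(E)\log(1/Q(E))-\log2$.

### D.1 The instances

Arms $3,\dots,K$ always equal $\delta_0$, and we omit them from the notation. For $y\ge1$, let
$$\omega_y=\Big(1-\frac1{4y}\Big)\delta_0+\frac1{4y}\delta_y.$$
This law has mean $1/4$ and $p$-th moment $y^\epsilon/4$. Put $z=4^{1/\epsilon}$ and $\omega=\omega_z\in\mathcal L$.

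The function $y\mapsto z-y+|y|^p/4$ is positive and equals $z$ on the support of $\omega$. Its expectation is at most $z-h$ under any $\kappa\in\mathcal L$ with $m(\kappa)\ge1/4+h$. The Donsker–Varadhan inequality therefore gives
$$D_\omega:=\mathrm{KL}_{\inf}(\omega,\tfrac14+h)\ge h/z.\tag{19}$$

Let $\kappa_0$ be the mixture of $\omega_1$ and $\omega_{2z}$ whose $p$-th moment is 1. It gives positive mass to each of $0$, $1$ and $2z$. The vectors $(1,y,y^p)$ at these three points are linearly independent. Hence there is $\kappa_h\in\mathcal L$ on the same support, with mean $1/4+h$, whose masses differ from those of $\kappa_0$ by $O(h)$.

Define $d\nu_\lambda=f_{\lambda,1/4}\,d\kappa_0$, which has total mass 1. With variances and covariances taken under $\kappa_0$, its mean and $p$-th moment are
$$\tfrac14-\lambda_1\operatorname{Var}X+\lambda_2\operatorname{Cov}(X,X^p)\qquad\text{and}\qquad1-\lambda_1\operatorname{Cov}(X,X^p)+\lambda_2\operatorname{Var}X^p.$$
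The covariance is positive. Choose first $\lambda_2/\lambda_1>0$ small and then $\lambda_1>0$ small. A small enough closed square $\Theta$ around this point lies in $\mathcal R(1/4)$. For all $\lambda\in\Theta$, we have $\nu_\lambda\in\mathcal L$, and $m(\nu_\lambda)$ is below $1/4$ by at least a positive constant.

The map $\lambda\mapsto\nu_\lambda$ is affine and injective. By (2) and Lemma 6(i),
$$\mathrm{KL}(\nu_\lambda,\kappa_h)\le\mathbb E_{\nu_\lambda}\log f_{\lambda,1/4}+Ch\le(1+Ch)\,\mathrm{KL}_{\inf}(\nu_\lambda,\tfrac14).\tag{20}$$

### D.2 The argument

Write $\mathcal M_t=\mathcal M_t(\pi)$. If $\mathcal M_T>L+2\log L$, both claims hold with $t=T$. So assume $\mathcal M_T\le L+2\log L$. Let $Q$ be the law of the history under $(\omega,\kappa_h)$, where arm 1 is sub-optimal. Put $n_0=\lceil L^3\rceil$.

**Step 1: arm 1 is rarely pulled more than $n_0$ times under $Q$.** We claim that
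$$\mathbb E_Q(N_1(T)-n_0)_+\le CL\log L.\tag{21}$$

Choose $\omega'\in\mathcal L$ with $m(\omega')\ge1/4+h$ and $\mathrm{KL}(\omega,\omega')\le D_\omega+h^2$. After mixing it with $\omega$, we may assume that its mean is exactly $1/4+h$. Let $\omega''=(1-h^2)\omega'+h^2\delta_1$. By (19),
$$\mathrm{KL}(\omega,\omega'')\le D_\omega+3h^2\le(1+Ch)D_\omega.$$

Let $Q'$ correspond to $(\omega'',\kappa_h)$. On this instance arm 1 is optimal, with mean at most $1/2$, and all other gaps are at least $h^2/2$. Lemma 6(i) and the bound on $\mathcal M_T$ give $\mathbb E_{Q'}(T-N_1(T))\le CL^{2r+1}$. Similarly, (19) gives $\mathbb E_QN_1(T)\le CL^2$. For $E=\{N_1(T)<n_0\}$, Markov's inequality yields
$$Q'(E)\le CL^{2r+1}/T,\qquad Q(E)\ge1-C/L.$$

Modify the policy to play only arm 2 after its $n_0$-th pull of arm 1. This changes neither probability. The two standard facts, applied to the modified policy, give
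$$D_\omega\,\mathbb E_Q\min\{N_1(T),n_0\}\ge L-C\log L.$$
Subtract this from $D_\omega\,\mathbb E_QN_1(T)\le L+2\log L$, and use (19). This proves (21).

For an integer $t\in[\sqrt T,T]$, let $F_t=\{N_1(t)\ge t/2\}$ and $q_t=\max\{Q(F_t),1/t\}$. By (21),
$$q_t\le CL\log L/t.\tag{22}$$

**Step 2: the cost of two unknown parameters.** We claim that if $\mathcal M_t\le2L$, then
$$\mathcal M_t\ge\log(1/q_t)+\log L-C.\tag{23}$$
The term $\log L$ arises in the same way as in redundancy lower bounds for universal coding (Rissanen, 1984).

Let $P_\lambda$ be the law of the history $\mathcal H_t$ up to round $t$ under $(\omega,\nu_\lambda)$, and restrict $Q$ to $\mathcal H_t$. By (20),
$$\mathrm{KL}(P_\lambda,Q)\le(1+Ch)\mathcal M_t\le\mathcal M_t+C.$$
Draw $\lambda$ uniformly from $\Theta$, and let $\bar P$ be the resulting mixture. Averaging the last inequality gives
$$\mathcal M_t+C\ge I(\lambda;\mathcal H_t)+\mathrm{KL}(\bar P,Q),\tag{24}$$
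where $I$ denotes mutual information.

Under $P_\lambda$, arm 1 is optimal and all other gaps are bounded below. Hence $P_\lambda(F_t^c)\le CL/t$. Since $\log(1/q_t)\le L$, it follows that
$$\mathrm{KL}(\bar P,Q)\ge\log(1/q_t)-C.\tag{25}$$

Choose $C_3\ge1$ such that $d\nu_\lambda/d\kappa_h\le e^{C_3}$ for all $\lambda\in\Theta$, and put $n_1=\lfloor L/(4C_3)\rfloor$. A change of measure and (22) give
$$P_\lambda(N_2(t)<n_1)\le P_\lambda(F_t^c)+T^{1/4}Q(F_t)\le C/L.$$

The parameter $\lambda$ is a fixed affine function of the three masses of $\nu_\lambda$. If $N_2(t)\ge n_1$, define $\hat\lambda$ by applying this function to the empirical frequencies of the first $n_1$ rewards of arm 2. Otherwise let $\hat\lambda$ be the center of $\Theta$. Then $\mathbb E|\hat\lambda-\lambda|^2\le C/L$. The Gaussian maximum-entropy bound in dimension two gives
$$I(\lambda;\mathcal H_t)\ge\log\operatorname{vol}\Theta-\log\big(\pi e\,\mathbb E|\hat\lambda-\lambda|^2\big)\ge\log L-C.$$
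Together with (24) and (25), this proves (23).

**Step 3: conclusion.** Taking $t=T$ in (22) and (23) gives $\mathcal M_T\ge L-\log\log L-C$, which is (i).

For (ii), let $\mathcal T$ be the set of powers of two in $[\sqrt T,T]$. It has at least $L/2$ elements. On $F_t$ we have $t\le2N_1(T)$ and $N_1(T)\ge2n_0$. Therefore
$$\sum_{t\in\mathcal T}t\,\mathbf 1_{F_t}\le8\,(N_1(T)-n_0)_+.$$
By (21), some $t\in\mathcal T$ satisfies $q_t\le C\log L/t$. For this $t$, either $\mathcal M_t>2L$, or (23) gives
$$\mathcal M_t\ge\log t+\log L-\log\log L-C.$$
Since $L/2\le\log t\le L$, (ii) follows in both cases. ∎

### D.3 The term $\Lambda$ is necessary

Fix $T$, and let $w=1/(2T)$ and $0<s<1$. Consider the two arms $\delta_{1-s}$ and $(1-w)\delta_{1-s}+w\delta_0$. With probability at least $1/2$, the first $T$ rewards of both arms all equal $1-s$. So for any policy, in one of the two orderings of the arms, the sub-optimal arm $a$ has $\mathbb EN_a(T)\ge T/4$.

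By Hölder's inequality, every $\kappa\in\mathcal L$ with $m(\kappa)\ge1-s$ satisfies $\kappa(\{0\})\le rs$. Hence $D_a\ge w\log(1/(rs))-\log2$. As $s\to0$, we obtain
$$D_a\,\mathbb EN_a(T)\ge\big(\tfrac18-o(1)\big)\Lambda.$$
Thus no policy satisfies the bound of Theorem 2 with $3\Lambda$ replaced by $o(\Lambda)$. ∎
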